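# Weight Histograms Determine the Geometry of Plasticity When Learning Widens Both Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent theory predicts that learning adds a Gaussian to each synaptic weight, in a dual coordinate set by the geometry of plasticity. The existing test for that coordinate tracks individual synapses through learning and compares a list of candidate geometries. Destructive measurements, however, yield only histograms. We ask whether the unpaired histograms before and after learning determine the geometry, with no list of candidates and with the mean and variance of the Gaussian unknown. We prove that they do whenever learning widens both tails of the distribution. When the two distribution functions stop meeting in the tails, this condition is also necessary: if it fails, a continuum of geometries fits exactly. For centered changes the geometry is always determined, it can be estimated at rate $n^{-1/2}$ from $n$ synapses, and a rank condition describes every pair of histograms that can occur. As an application, weights that are log-normal both before and after learning force the negative entropy potential. In contrast, we show that an exactly Gaussian histogram of tracked changes does not determine the geometry.

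## 1 Introduction

A learning rule that follows a gradient needs a notion of distance between synaptic weights. Pogodin et al. (2024) proposed that this geometry can be inferred from the weights themselves. In their mirror descent theory, each geometry has a dual coordinate in which the total weight change is Gaussian. They found that one histogram is not enough: the spine sizes of Dorkenwald et al. (2022) fit both negative entropy and the 3-norm, given suitable initial weights. They therefore recommended measuring weights before and after learning.

Their test, which selects the candidate with the most Gaussian changes, needs both measurements on *the same synapses*. Electron microscopy destroys the tissue, so it can offer at most one histogram from a naive animal and another from a trained one. No individual change is ever observed. Do two such histograms determine the geometry?

Here we answer this question within the Gaussian model, and the answer depends on the tails. If learning widens both tails, only one geometry fits. If it moves both tails in the same direction, a continuum of geometries fits (Theorem 1). For centered changes, the case predicted by Pogodin et al., no tail condition is needed (Theorem 2). We also prove Lipschitz stability (Theorem 3). Finally, we construct wrong geometries that pass the Gaussianity test exactly but are rejected by the two histograms (Theorem 4).

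### 1.1 Related work

Earlier work mostly studies the forward problem of how a plasticity rule shapes the weight distribution (Azizan et al., 2021; Pogodin et al., 2024). Multiplicative dynamics and exponentiated gradients are known to produce log-normal weights (Loewenstein et al., 2011; Cornford et al., 2024). Corollary 1 is a converse.

We show that our inverse problem is a traveling front equation. Such equations classically have one speed in the bistable case (Lui, 1983; Coutinho & Fernandez, 2004) and a half-line of speeds in the monostable case (Weinberger, 1982). The sign of the speed obeys an area rule (Wang et al., 2002). Our nonlinearity comes from data, so it can have jumps, arbitrarily many fixed points, and no contraction near its endpoints. To our knowledge, uniqueness of both speed and profile in this generality is new. Its proof uses a nonlocal counterpart of the weighted identities of Fife & McLeod (1977) and Benguria & Depassier (1996).

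The centered case has two close relatives. One is the problem of fitting paired-comparison models to mean scores (Moon, 1963; Joe, 1988; Aldous & Kolesnik, 2018), which Guo et al. (2025) link to martingale transport. The other is the theory of Bass martingales (Backhoff-Veraguas et al., 2020), whose stability is studied by Acciaio & Marini (2026). Theorem 2 can also be deduced from that theory by a change of variables given below, so its novelty is the translation. We know of no earlier bound like Theorem 3, which is linear in the Kolmogorov error and, in the centered case, holds for every initial law.

Unlinked monotone regression also estimates an increasing function from unpaired samples (Balabdaoui et al., 2021). With Gaussian noise its minimax rate is $\log\log n/\log n$ (Rigollet & Weed, 2019). Our unknown function acts on both samples, and the rate at each fixed instance is parametric.

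## 2 Mirror descent framework

Let the weights lie in an open interval $I\subseteq\mathbb R$. Mirror descent on a loss $l$, with a separable potential $\sum_i\phi(w_i)$, follows

$$\phi'(w_i^{t+1})=\phi'(w_i^t)-\eta\,\partial_i l(\mathbf w^t).$$

Pogodin et al. prove that in a wide linear model the linearized total change of $\phi'(w_i)$ is asymptotically a centered Gaussian. They then model synaptic data by adding an independent Gaussian to $\phi'(w_i^0)$. We take that model as our hypothesis. We also allow a nonzero mean, since inputs such as firing rates are not centered.

A *mirror map* is an increasing homeomorphism $f:I\to\mathbb R$. Examples are $\operatorname{sign}(w)|w|^{p-1}$ for $p$-norms and $\log w$ on $(0,\infty)$ for negative entropy. If the Gaussian has standard deviation $\sigma$, then $f=\phi'/\sigma$ turns the model into

$$f(W_1)=f(W_0)+b+Z,\qquad Z\sim\mathcal N(0,1)\text{ independent of }W_0. \tag{1}$$

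Here $W_0$ and $W_1$ are the weights before and after learning, and $b$ is the *drift*.

We observe only the laws $\mu_0,\mu_1$ of $W_0,W_1$, with distribution functions $F_0,F_1$. An *explanation* is a pair $(f,b)$ for which (1) carries $\mu_0$ to $\mu_1$. We identify maps that differ by a constant. A unique explanation thus determines $\phi$ up to an affine term and a positive factor, which only rescales the learning rate.

### 2.1 The histogram equation

Let $\Phi$ and $\gamma$ be the standard normal distribution function and density. For a Borel function $g:I\to\mathbb R$ and $c\in\mathbb R$, define

$$G_{g,c}(t)=\int\Phi(t-g(y)-c)\,\mu_0(dy),\qquad T_cg=G_{g,c}\circ g.$$

Since $G_{g,c}$ is the distribution function of $g(W_0)+c+Z$, the pair $(f,b)$ is an explanation exactly when

$$T_bf=F_1. \tag{2}$$

This requires $F_1$ to be continuous and strictly increasing on $I$, which we assume throughout. The law $\mu_0$ is arbitrary.

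With $V=F_1\circ f^{-1}$ and $S=F_0\circ F_1^{-1}$, equation (2) reads

$$V(t)=\mathbb E\,S\big(V(t-b-Z)\big). \tag{3}$$

So $V$ is a front of speed $b$ for the recursion $V\mapsto\gamma*S(V)$. The histograms supply the nonlinearity, and the geometry is the shape of the front.

## 3 Geometry from two weight distributions

We say that *both tails widen* if $F_1\ge F_0$ near the left end of $I$ and $F_1\le F_0$ near the right end. The *meeting set* is

$$\mathcal M=\{x\in I:\ F_0(x-)\le F_1(x)\le F_0(x)\}.$$

It is compact, for example, when the two graphs meet finitely often.

**Theorem 1.** *Suppose that $(\mu_0,\mu_1)$ has an explanation.*

*(a) If both tails widen, the explanation is unique.*

*(b) If $\mathcal M$ is compact and the tails do not both widen, there is a continuum of explanations. Their drifts fill an interval, and no two of their mirror maps are affinely related.*

*Proof sketch.* For $b>0$, integrate (2) against $e^{-2bf}\mu_0$ and symmetrize. Each pair of weights contributes the risk of a threshold test between $\mathcal N(b,1)$ and $\mathcal N(-b,1)$. The weighting makes $f(x)-f(y)$ the unique optimal threshold for every pair at once. This excludes all other maps with the same or a smaller drift, provided the integral is finite, which widening guarantees. For (b), the same inequality bounds the increments of subsolutions with slightly larger drift, and Perron's method produces solutions. ∎

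The full proof is in Appendix A. For centered changes we can drop the tail condition and decide when an explanation exists. Let $R=F_1(W_0)$ be the rank of an initial weight within the final histogram.

**Theorem 2.** *An explanation with $b=0$ exists if and only if*

$$\mathbb E R=\tfrac12\qquad\text{and}\qquad \mathbb E(s-R)_+<\tfrac{s^2}{2}\quad\text{for all }0<s<1. \tag{4}$$

*In that case it is the only explanation, with any drift.*

Condition (4) says that $R$ lies strictly below the uniform law in convex order. To see the link with Bass martingales, let $Z'\sim\mathcal N(0,\frac12)$ be independent of $W_0$, and apply to $f(W_0)+Z'$ its own distribution function. The result is uniform, and its conditional mean given $W_0$ is $R$. Appendix A gives a direct proof that does not use this link.

Measured histograms satisfy (2) only approximately. The next result, proved in Appendix B, bounds the resulting error.

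**Theorem 3.** *Let $(f,b)$ be an explanation and let $K\subset I$ be compact. Consider either of two settings:*

*(i) $b=0$, and the candidate drift is $c=0$;*

*(ii) $\mu_0\le\frac12\mu_1$ as measures outside a compact subset of $I$, and the candidate drift $c$ is arbitrary.*

*There are $C,\varepsilon_0>0$, depending only on $f,b,\mu_0,K$, such that for every Borel $g:I\to\mathbb R$ and $0<\varepsilon\le\varepsilon_0$,*

$$\|T_cg-F_1\|_\infty\le\varepsilon\quad\Longrightarrow\quad |c-b|+\inf_{m\in\mathbb R}\,\sup_K|g-f-m|\le C\varepsilon.$$

**Which initial weights are covered.** If $\mu_0$ has compact support in $I$, both tails widen and setting (ii) holds, whatever the geometry and drift. The same is true if $f(W_0)$ is a finite mixture of Gaussians. Theorem 2 and setting (i) need no assumption on $\mu_0$.

**Testing all geometries at once.** The number $\mathbb ER$ is the Mann–Whitney probability that a weight from the naive animal exceeds an independent weight from the trained one. Every centered geometry predicts that it equals $\frac12$. Both (4) and the tail conditions are unchanged by increasing transformations of the weights. They can therefore be checked on any increasing proxy for synaptic strength, without calibration.

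## 4 Applications

### 4.1 Log-normal weights

**Corollary 1.** *Let $I=(0,\infty)$ and $\log W_j\sim\mathcal N(m_j,s_j^2)$ with $s_j>0$. If $s_1>s_0$, the only explanation is negative entropy:*

$$f(w)=\frac{\log w}{\sigma},\qquad b=\frac{m_1-m_0}{\sigma},\qquad \sigma^2=s_1^2-s_0^2.$$

*If $s_1\le s_0$, there is no explanation.*

*Proof.* If $s_1>s_0$, this pair is an explanation and both tails widen, so Theorem 1(a) applies.

If $s_1<s_0$, or if the laws coincide, Lemma 2(ii) in Appendix A and its reflection force both $b>0$ and $b<0$.

Finally, restricting the integral in (2) to $y\le x$ gives $F_1\ge\Phi(-b)F_0$. Similarly, $1-F_1\ge\Phi(b)(1-F_0)$. If $s_1=s_0$ and $m_1\ne m_0$, one of these inequalities fails in a tail. ∎

### 4.2 Power-law tails

The second case of Theorem 1 does occur. Let $\log W_0$ have density $\frac12e^{-|t|}$, and take $f=\log$ and $b=1$. By dominated convergence, $F_1/F_0\to e^{-1/2}$ at zero and $(1-F_1)/(1-F_0)\to e^{3/2}$ at infinity. Thus $\mathcal M$ is compact and the left tail thins. A continuum of other geometries produces exactly the same two histograms as negative entropy.

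### 4.3 Gaussian changes under a wrong potential

Pogodin et al. argue heuristically that a wrong potential makes the histogram of dual changes non-Gaussian. This can fail for a two-point initialization, the type they use in their negative entropy fit.

**Theorem 4.** *Let (1) hold with $b=0$, any mirror map $f$, and $\mu_0$ uniform on any two points. There is a continuum of mirror maps $g$, affinely related neither to $f$ nor to each other, such that $g\circ f^{-1}$ is a smooth diffeomorphism and*

$$g(W_1)-g(W_0)\sim\mathcal N(0,1)\quad\text{exactly}.$$

The construction is in Appendix C. In these coordinates the changes of weak and strong synapses deviate from the Gaussian law, but the deviations cancel when pooled. A test on tracked synapses should therefore also check that the change is independent of the initial weight. By Theorem 2, the unpaired histograms reject every such $g$.

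### 4.4 Estimating the geometry from samples

Draw $n$ independent weights from each law. The two samples may depend on each other. Define $\widehat T_c$ and $\widehat F_1$ using the empirical laws, and let $\delta=\sqrt{\log(4/\alpha)/(2n)}$ for $0<\alpha<1$. Call $(g,c)$ a *fit* if $g$ is nondecreasing and $\|\widehat T_cg-\widehat F_1\|_\infty\le2\delta$, with $c=0$ in setting (i).

**Corollary 2.** *In either setting of Theorem 3, suppose $4\delta\le\varepsilon_0$. With probability at least $1-\alpha$, a fit exists and every fit satisfies*

$$|c-b|+\inf_m\,\sup_K|g-f-m|\le4C\delta.$$

*Proof.* An empirical distribution function satisfies $\mathbb P(\|\widehat F-F\|_\infty>\delta)\le2e^{-2n\delta^2}$ (Massart, 1990). So with probability at least $1-\alpha$, both are within $\delta$ of the truth.

For nondecreasing $g$, the function $y\mapsto\Phi(g(x)-g(y)-c)$ is monotone with values in $[0,1]$. Hence $\|\widehat T_cg-T_cg\|_\infty\le\delta$. It follows that $(f,b)$ is a fit and that every fit satisfies the hypothesis of Theorem 3 with $\varepsilon=4\delta$. ∎

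The rate cannot be improved in general. When $\mu_0$ is a point mass, $f=\Phi^{-1}\circ F_1$ up to a constant, and the task is to estimate a distribution function.

## 5 Discussion

Within the Gaussian model, the geometry of plasticity can be found without tracking synapses and without guessing candidates. The histograms also show when this is possible, since the conditions of Theorems 1 and 2 involve only $F_0$ and $F_1$.

The results have limits. We assumed (1), which excludes weight-dependent decay and synapse turnover. The Gaussian shape has to come from theory: the centered existence proof works for any symmetric, positive, bounded noise density, so two histograms cannot confirm it. The constant in Theorem 3 depends on the instance, and we give no bound that is uniform as the weight changes become small. Finally, when the drift is nonzero, the tails do not both widen and $\mathcal M$ is not compact, we leave uniqueness open.

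# Appendices

## A Identification of the geometry

The argument has four parts.

- **Setup** records three elementary properties of (2).
- **Lemma 1** compares an explanation with an arbitrary function.
- **Lemma 2** relates the left tail to the drift.
- **Theorems 1 and 2** follow from these lemmas and a compactness argument.

**Setup.** Double integrals over subsets of $I^2$ are taken against $\mu_0(dx)\mu_0(dy)$. We use Helly's theorem in this form: every sequence of nondecreasing functions on an interval has a subsequence that converges pointwise in $[-\infty,\infty]$.

*Regularity.* The function $G_{g,c}$ has a positive continuous derivative. If $T_cg=F_1$, then $g=G_{g,c}^{-1}\circ F_1$, so $g$ is a mirror map. By the same formula, two solutions with equal drift that differ by a constant $\mu_0$-a.e. differ by it everywhere.

*Order.* For $0\le\lambda\le\frac12$, put

$$P_{\lambda,c}\,g=(1-\lambda)g+F_1-T_cg.$$

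Since $\gamma<\frac12$, the expression $(1-\lambda)s-\Phi(s-t-c)$ increases in both $s$ and $t$. So $P_{\lambda,c}$ preserves pointwise order and maps nondecreasing functions to nondecreasing functions. For constants $a$, we have $P_{\lambda,c}(g+a)=P_{\lambda,c}g+(1-\lambda)a$.

*Reflection.* Negating the weights replaces $(f,b)$ by $(-f(-\,\cdot),-b)$ and exchanges the tails. It also exchanges $F_0$ with its left-continuous version. This does not affect weak inequalities between $F_0$ and $F_1$ on open intervals, because $F_1$ is continuous.

**Lemma 1.** *Let $(f,b)$ be an explanation with $b\ge0$, and let $g$ be Borel. Put $h=g-f$, $\psi=e^{-2bf}$, and*

$$J(x,y)=\Phi(g(x)-g(y)-b)-\Phi(f(x)-f(y)-b).$$

*Then $J(x,y)$ has the sign of $h(x)-h(y)$, and*

$$\psi(x)J(x,y)+\psi(y)J(y,x)\ge0. \tag{5}$$

*For $b>0$, equality holds only when $h(x)=h(y)$. For every Borel set $A$ with $\int_A\psi\,d\mu_0<\infty$,*

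$$\int_A\psi\,(T_bg-F_1)\,d\mu_0\ \ge\ \iint_{A\times A^c}\psi(x)J(x,y). \tag{6}$$

*Proof.* The sign statement is immediate. Let

$$k(z)=\psi(x)\Phi(z-b)+\psi(y)\Phi(-z-b),\qquad z_0=f(x)-f(y).$$

The left side of (5) equals $k(g(x)-g(y))-k(z_0)$. Since $\gamma(z-b)=e^{2bz}\gamma(z+b)$,

$$k'(z)=\psi(y)\,\gamma(z+b)\,\big(e^{2b(z-z_0)}-1\big).$$

So $k$ is constant if $b=0$, and has its unique minimum at $z_0$ if $b>0$. This is the Neyman–Pearson calculation, and it proves (5).

The left side of (6) equals $\iint_{A\times I}\psi(x)J(x,y)$. The part over $A\times A$ is nonnegative, by symmetrization and (5). ∎

**Lemma 2.** *Let $(f,b)$ be an explanation with $f(x_0)=0$, and put $H(t)=\mu_0(f\le t)$.*

*(i) Suppose $F_0(x)\le\kappa F_1(x)$ for $x\le x_0$, where $0<\kappa\le1$. If $\beta>0$ and $\kappa e^{\beta^2/2-\beta b}\le1$, then $H(t)\le e^{\beta t}$ for all $t$.*

*(ii) If $F_1(x)\le F_0(x)$ for $x\le x_0$, then $b>0$.*

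*Proof.* Note that $F_0(f^{-1}(t))=H(t)$ and $F_1(f^{-1}(t))=\mathbb EH(t-b-Z)$.

(i) This is a form of Lundberg's inequality. The function $u(t)=H(t)-e^{\beta t}$ is upper semicontinuous, is nonpositive on $[0,\infty)$, and tends to zero at $-\infty$. A positive supremum would therefore be attained at some $t<0$. At that point the hypotheses give

$$u(t)\le\kappa\,\mathbb Eu(t-b-Z)<\sup u,$$

a contradiction.

(ii) Suppose $b\le0$. A random walk with steps distributed as $-b-Z$, started at $t\le0$, enters $(0,\infty)$ almost surely. Along the walk stopped at that time, $H$ is a bounded supermartingale. Hence $H(t)\ge H(0)\ge F_1(x_0)>0$ for all $t\le0$. This contradicts $H(-\infty)=0$. ∎

### A.1 Proof of Theorem 1(a)

Let $(f,b)$ and $(g,c)$ be explanations. After reflecting and exchanging them if necessary, either $b=c=0$, or $b>0$ and $c\le b$.

**Zero drift.** Apply (6) to $A=\{h>m\}$. The left side vanishes, and $J>0$ on $A\times A^c$. So $\mu_0(h>m)\in\{0,1\}$ for every $m$, and $h$ is constant a.e. This case uses no tail condition.

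**Positive drift.** Choose $x_0$ with $F_0\le F_1$ for $x\le x_0$, and normalize $f(x_0)=0$. Lemma 2(i) with $\kappa=1$ and $\beta=2b$ gives

$$F_1(x)\le\mathbb E\,e^{2b(f(x)-b-Z)}=e^{2bf(x)}.$$

Thus $\psi F_1\le1$. Also $T_bg\le T_cg=F_1$, so

$$\iint\psi(x)|J(x,y)|\le\int\psi\,(T_bg+F_1)\,d\mu_0\le2.$$

We may therefore symmetrize:

$$0\ge\int\psi\,(T_bg-F_1)\,d\mu_0=\frac12\iint\big[\psi(x)J(x,y)+\psi(y)J(y,x)\big]\ge0.$$

By the equality case of (5), $h$ is constant a.e. Moreover $T_bg=T_cg$ a.e., which forces $b=c$.

In both cases, regularity makes $h$ constant everywhere. ∎

### A.2 Proof of Theorem 1(b)

Let $(f,b)$ be an explanation. The complement of $\mathcal M$ is the union of the disjoint open sets $\{x:F_1(x)>F_0(x)\}$ and $\{x:F_1(x)<F_0(x-)\}$. Since $\mathcal M$ is compact, each tail lies in one of them.

After reflection, we may assume that the left tail lies in the second set. Lemma 2(ii) gives $b>0$. Its reflection then shows that the right tail cannot lie in the first set. So there are $x_1<x_2$ in $I$ with

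$$F_1(x)<F_0(x-)\qquad\text{for }x\notin[x_1,x_2]. \tag{7}$$

Put $p=\min\{F_0(x_1-),\,1-F_1(x_2)\}$, which is positive by (7). Choose a compact $B\subset I$ with $\mu_0(B^c)\le p/2$, and set

$$\rho=\frac{p^2}{4\psi(x_1)}\min_{x,y\in B}\psi(x)\big[1-\Phi(f(x)-f(y)-b)\big]>0.$$

Fix $c\in(b,b+\rho)$. Let $\mathcal S$ be the set of nondecreasing $g:I\to\mathbb R$ with $T_cg\le F_1$. It contains $f$ and is closed under adding constants.

**Bounded increments.** We claim that for all $x'<x''$ in $I$,

$$\sup_{g\in\mathcal S}\,[g(x'')-g(x')]<\infty. \tag{8}$$

Otherwise, take $g_k\in\mathcal S$ with $g_k(x')=0$ and $g_k(x'')\to\infty$, converging pointwise in $[-\infty,\infty]$. The set $A=\{x:g_k(x)\to+\infty\}$ is an upper subinterval of $I$ with left endpoint $\theta\in[x',x'']$. On $A\times A^c$ we have $g_k(x)-g_k(y)\to\infty$.

Passing to the limit in $T_cg_k\le F_1$ gives $F_1\ge\mu_0(A^c)$ on $A$. By continuity,

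$$F_1(\theta)\ge\mu_0(A^c)\ge F_0(\theta-).$$

By (7), $\theta\in[x_1,x_2]$. Hence $A$ and $A^c$ both have mass at least $p$, and $\psi\le\psi(x_1)$ on $A$.

Now $T_bg_k-F_1\le T_bg_k-T_cg_k\le c-b$. Apply (6) to $g_k$ and use dominated convergence:

$$(c-b)\,\psi(x_1)\ \ge\ \iint_{A\times A^c}\psi(x)\big[1-\Phi(f(x)-f(y)-b)\big]\ \ge\ \rho\,\psi(x_1).$$

This contradicts the choice of $c$, and proves (8).

**A solution with drift $c$.** We use Perron's method and send the base point to the end of $I$, as in weak KAM theory. Write $P=P_{0,c}$, so that a nondecreasing $g$ lies in $\mathcal S$ exactly when $g\le Pg$. For $z\in I$, define the pointwise supremum

$$g_z=\sup\{g\in\mathcal S:\ g(z)\le0\}.$$

It is nondecreasing, and it is finite by (8). Every competitor satisfies $g\le Pg\le Pg_z$, so $g_z\le Pg_z$.

Let $\tilde g$ equal $g_z$ for $x\le z$ and $Pg_z$ for $x>z$. Then $\tilde g$ is nondecreasing, $\tilde g(z)\le0$, and

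$$g_z\le\tilde g\le Pg_z\le P\tilde g.$$

So $\tilde g$ is a competitor, and $\tilde g=g_z$. This means that $T_cg_z(x)=F_1(x)$ for $x>z$.

Let $z\downarrow\inf I$. By (8) and Helly's theorem, a subsequence of $g_z-g_z(x_1)$ converges pointwise to a finite function $g$. Dominated convergence gives $T_cg=F_1$ on $I$. By regularity, $(g,c)$ is an explanation.

**The geometries differ.** Suppose $(g,c)$ and $(ag+a',c')$ are explanations, with $a>0$. Then $g(W_0)+c+Z$ and $g(W_0)+(c'+Z)/a$ have the same law. The characteristic function of $g(W_0)$ is nonzero near the origin. Canceling it there gives $a=1$ and $c'=c$. ∎

### A.3 Proof of Theorem 2

**Uniqueness.** For any explanation $(f,b)$, write $z=f(x)-f(y)$. Then

$$2\,\mathbb ER=\iint\big[\Phi(z-b)+\Phi(-z-b)\big].$$

The integrand is below, equal to, or above $1$ according as $b>0$, $b=0$ or $b<0$. So $b=0$ exactly when $\mathbb ER=\frac12$. If one explanation is centered, all are, and the zero-drift case of Appendix A.1 applies.

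**Necessity.** Let $b=0$, $A=\{F_1\le s\}$ and $a=\mu_0(A)$. By symmetry of the Gaussian,

$$\int_AF_1\,d\mu_0=\frac{a^2}{2}+\iint_{A\times A^c}\Phi(f(x)-f(y)).$$

Hence $\mathbb E(s-R)_+\le sa-a^2/2\le s^2/2$. The first inequality is strict if $0<a<1$, and the second is strict otherwise.

**Sufficiency.** For $0<\lambda\le\frac12$, the order properties make $P_{\lambda,0}$ a sup-norm contraction on bounded nondecreasing functions. Let $g_\lambda$ be its fixed point. Let $q$ be the quantile function of $\mu_0$, and put $Q_\lambda=g_\lambda\circ q$ and $r=F_1\circ q$. Then

$$\lambda Q_\lambda(u)+\int_0^1\Phi\big(Q_\lambda(u)-Q_\lambda(v)\big)\,dv=r(u). \tag{9}$$

Integrating over $(0,1)$ and using $\mathbb ER=\frac12$ gives $\int_0^1Q_\lambda=0$. By monotonicity, $\int_0^sQ_\lambda\le0$. Integrating (9) over $(0,s)$, for $0<s<1$, now gives

$$\int_0^s\!\!\int_s^1\Phi\big(Q_\lambda(u)-Q_\lambda(v)\big)\,dv\,du\ \ge\ \int_0^sr-\frac{s^2}{2}\ \ge\ \frac{s^2}{2}-\mathbb E(s-R)_+>0. \tag{10}$$

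Suppose that some increment $Q_\lambda(u'')-Q_\lambda(u')$, with $u'<u''$, is unbounded in $\lambda$. As in Appendix A.2, there are a subsequence and $s\in[u',u'']$ such that $Q_\lambda(v)-Q_\lambda(u)\to\infty$ whenever $u<s<v$. This contradicts (10).

Therefore $Q_\lambda-Q_\lambda(\frac12)$ converges pointwise to a finite function $Q$ along some sequence $\lambda\to0$. By (9), $|\lambda Q_\lambda|\le1$. Along a further subsequence, $\lambda Q_\lambda$ converges pointwise to a constant. That constant is zero because $\int_0^1Q_\lambda=0$.

In the limit, (9) becomes $G\circ Q=r$, where $G(t)=\int_0^1\Phi(t-Q(v))\,dv$. Set $f=G^{-1}\circ F_1$. Then $f\circ q=Q$, so $G_{f,0}=G$ and $T_0f=F_1$. ∎

## B Stability

We prove Theorem 3. Throughout, $\varepsilon$ is small enough, and $C$ denotes constants that depend only on $f,b,\mu_0,K$.

**The drift.** This step is needed only in setting (ii). It uses the squeezing method of Fife & McLeod (1977) and Chen (1997).

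Let $V=G_{f,b}$ and $U=G_{g,c}$. Regard $S$ as the distribution function of $R$ on all of $\mathbb R$. Since $g(y)\le t$ implies $F_1(y)\le U(t)+\varepsilon$,

$$U(t)\le\mathbb E\,S\big(U(t-c-Z)+\varepsilon\big). \tag{11}$$

Outside a compact interval $E\subset(0,1)$, the law of $R$ is at most half of Lebesgue measure. So the interval $(V(t),V(t)+2\varepsilon]$ has probability at most $\varepsilon$ if it misses $E$. If it meets $E$, then $t$ lies in a fixed compact set, and $V(t)+2\varepsilon\le V(t+L\varepsilon)$ for a constant $L$. In both cases,

$$S(V(t)+2\varepsilon)\le S(V(t+L\varepsilon))+\varepsilon. \tag{12}$$

Consider the inequality $U\le V(\cdot+\tau)+\varepsilon$. As $U$ and $V$ are distribution functions, it holds for all large $\tau$ and fails for all sufficiently negative $\tau$. If it holds for $\tau$, then by (11), (12) and (3) it holds for $\tau+L\varepsilon+b-c$. Iterating shows that $c\le b+L\varepsilon$. Reflection gives $|c-b|\le C\varepsilon$.

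In both settings we now have $\|T_bg-F_1\|_\infty\le C\varepsilon$. By reflection, we may assume $b\ge0$.

**Level sets.** We use the notation of Lemma 1. The weight $\psi$ is $\mu_0$-integrable. This is trivial for $b=0$. Otherwise it follows from Lemma 2(i), with $\kappa=\frac12$ and $\beta$ slightly larger than $2b$.

Let $A=\{h>m\}$ or $A=\{h\ge m\}$. On $A\times A^c$, inequality (5) gives $\psi(y)|J(y,x)|\le\psi(x)J(x,y)$. So (6) yields, uniformly in $m$,

$$\iint_{(A\times A^c)\cup(A^c\times A)}\psi(x)|J(x,y)|\le C\varepsilon. \tag{13}$$

**Medians.** Choose $M\ge b$ with $|f|\le M-1$ on $K$. Fix a compact set $B_0\subset I$ of positive mass. If $\mu_0(f\ge M)>0$, also fix a compact $B_+\subset\{f\ge M\}$ of positive mass. Define $B_-\subset\{f\le-M\}$ in the same way. For each of these sets $B$, let $m_B$ be a median of $h$ under $\mu_0(\cdot\mid B)$.

Suppose $m_B>m_{B'}$. The pairs with $x\in B\cap\{h\ge m_B\}$ and $y\in B'\cap\{h\le m_{B'}\}$ have mass at least $\mu_0(B)\mu_0(B')/4$. On these pairs,

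$$\psi(x)J(x,y)\ge C^{-1}\min\{1,\,m_B-m_{B'}\}.$$

By (13), the medians differ by at most $C\varepsilon$. Subtract a constant from $g$ so that all of them satisfy $|m_B|\le C\varepsilon$.

**Dual distribution functions.** Define

$$d_m(s)=\big|\mu_0(g-m\le s)-\mu_0(f\le s)\big|.$$

This is at most the mass of those $y$ for which $s$ lies between $f(y)$ and $g(y)-m$. If $h(x)\le m<h(y)$ or $h(y)<m\le h(x)$, then

$$|J(x,y)|\ge\Big|\int_{f(y)}^{g(y)-m}\gamma(f(x)-s-b)\,ds\Big|.$$

Take $m=m_B$. For each $y$ with $h(y)\ne m$, this bound holds for a set of $x\in B$ of mass at least $\mu_0(B)/2$. Integrate and use (13). Since $\int|d_m-d_0|\,ds\le|m|$, we can then replace $d_m$ by $d_0$:

$$\int d_0(s)\min_{x\in B}\gamma(f(x)-s-b)\,ds\le C\varepsilon. \tag{14}$$

We claim that for $|t|\le M$,

$$|G_{g,b}(t)-G_{f,b}(t)|\le\int d_0(s)\,\gamma(t-s-b)\,ds\le C\varepsilon. \tag{15}$$

The first inequality holds because $G_{g,b}(t)=\int\mu_0(g\le s)\gamma(t-s-b)\,ds$. For the second, (14) with $B_0$ gives $\int_{|s|\le M+1}d_0\le C\varepsilon$. The range $s>M+1$ splits into two cases.

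- If $B_+$ exists, then for $x\in B_+$ we have $f(x)\ge t$ and $s+b\ge0$. Hence
$$\frac{\gamma(t-s-b)}{\gamma(f(x)-s-b)}=\exp\Big[\frac{f(x)^2-t^2}{2}-(f(x)-t)(s+b)\Big]\le C,$$
and (14) with $B_+$ applies.
- Otherwise $d_0(s)=\mu_0(g>s)$ is nonincreasing for $s\ge M$. So $d_0(s)\le\int_M^{M+1}d_0\le C\varepsilon$ for $s>M+1$.

On the range $s<-M-1$ we have $s+b\le0$, and the same argument applies with $B_-$. This proves (15).

**The mirror map.** On $[-M,M]$, the derivative of $G_{f,b}$ is at least $1/C$. By (15), for $x\in K$ and $0<a\le1$,

$$G_{g,b}(f(x)+a)\ge F_1(x)+a/C-C\varepsilon.$$

On the other hand, $G_{g,b}(g(x))=T_bg(x)\le F_1(x)+C\varepsilon$. Taking $a$ to be a large enough constant multiple of $\varepsilon$ gives $g(x)\le f(x)+a$. The lower bound follows in the same way. ∎

## C Wrong potentials with Gaussian changes

We prove Theorem 4. Add a constant to $f$ so that $f(W_0)=\pm a$, with $a>0$. Fix $\ell\in(a/2,a)$ and put $d=a-\ell$. We will construct an odd smooth function $\chi$ on $\mathbb R$ such that

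$$\chi(\ell)=a,\qquad |\chi(x)-x|\le d,\qquad 0<\chi'<2, \tag{16}$$

$$\Phi\big(\chi(y+\ell)-a\big)+\Phi\big(\chi(y-\ell)+a\big)=2\Phi(y)\qquad\text{for all }y. \tag{17}$$

Given $\chi$, set $g=\chi^{-1}\circ f$. Then $g(W_0)=\pm\ell$, and the left side of (17) equals $2\,\mathbb P(g(W_1)-g(W_0)\le y)$. So the change is standard Gaussian.

Each $\chi^{-1}$ is odd and within bounded distance of the identity. Two such functions are affinely related only if they are equal. Since $\chi^{-1}(a)=\ell$, the resulting maps are affinely related neither to each other nor to $f$.

**The first piece.** Since $1<a/\ell<2$, there is an odd smooth $\chi$ on $[-\ell,\ell]$ with $\chi(\ell)=a$, $1\le\chi'<2$, and $\chi'=1$ near $\pm\ell$. It satisfies (16), because $\chi(x)-x$ increases from $-d$ to $d$.

**Extension.** Suppose $\chi$ has been constructed on $[-\ell,(2k-1)\ell]$ and satisfies (16) there. For $0\le y\le2k\ell$, put

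$$u(y)=\chi(y-\ell)+a\in[y,\,y+2d].$$

Since $y\ge0$, we have $\Phi(y+2d)-\Phi(y)\le\Phi(y)-\Phi(y-2d)$. Therefore

$$v(y)=\Phi^{-1}\big(2\Phi(y)-\Phi(u(y))\big)$$

is well defined and smooth, and it lies in $[y-2d,\,y]$. Differentiation gives

$$\gamma(v)\,v'=2\gamma(y)-\gamma(u)\,u'.$$

Because $\gamma(u)\le\gamma(y)$ and $u'<2$, we get $v'>0$. As $v(0)=0$, it follows that $0\le v\le y$. Then $\gamma(v)\ge\gamma(y)$ and $u'>0$ give $v'<2$.

Define $\chi(y+\ell)=v(y)+a$. This agrees with the earlier stages and extends (16) to $[-\ell,(2k+1)\ell]$. The extension is smooth at $\ell$: near $y=0$ we have $u(y)=v(y)=y$, so $\chi(x)=x+d$ on both sides of $\ell$.

By induction, $\chi$ is defined on $[-\ell,\infty)$ and satisfies (17) for $y\ge0$. Extend it to an odd function on $\mathbb R$. The identity $\Phi(-t)=1-\Phi(t)$ then gives (17) for $y<0$. ∎
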